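# HOW MANY NODES AND HOW MANY NETWORKS? SHARP BOUNDS FOR STOCHASTIC BLOCK MODELS UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jochmans (2024) identifies a weighted stochastic block model from $2q+s+1$ nodes when the type-specific weight distributions are linearly independent along paths of length $q$ and distinct along paths of length $s\le q$. We determine how much data this condition requires. First, for every $q$ and $s$, not one node can be saved. The same holds for the $2q+1$ nodes used to find the number of communities. Our examples have finite but large weight supports. Second, let the weights take $\kappa$ values, fix $q$, and impose the rank condition with a fixed small margin in total variation. For $n\ge 3q+1$, the minimax number of $n$-node networks needed to count the communities, and to estimate their sizes and the conditional means of a bounded function of the weights to accuracy $\varepsilon$, is of order $1+\kappa/n^{5/2}+1/(n\varepsilon^2)$. The estimator attaining this order uses exhaustive search.

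**Keywords:** identification, minimax lower bound, network, rank condition, stochastic block model

## 1 Introduction

In a weighted stochastic block model each agent has a latent type, and the outcome of an interaction between two agents is drawn from a distribution that depends on both types. The primitives are the number of types, their population shares, and the conditional distributions of the outcomes.

Jochmans (2024) showed that a rank condition on the weights along a path of length $q$ delivers all three. The number of types is identified from $2q+1$ nodes. The rest follows from $2q+s+1$ nodes, where paths of length $s$ suffice to tell the types apart. He also gave estimators that converge at the parametric rate in the number $m$ of observed networks. His limit theory holds the model fixed and starts from a grid of weight values on which the rank condition is satisfied.

We ask whether smaller networks would do, and how many networks are needed when no such grid is supplied.

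The answer to the first question is no. For each $q$ and $s$ we construct two different models that satisfy the conditions and have the same distribution on $2q+s$ nodes. We also construct two models that satisfy the rank condition, have different numbers of types, and agree on $2q$ nodes. Jochmans's argument uses only a few trees, but in the worst case the remaining subgraphs cannot save a node.

The answer to the second question depends on the number $\kappa$ of weight values. At fixed accuracy, and with a fixed margin in the rank condition, the required number of networks of size $n$ has order $1+\kappa/n^{5/2}$. A network contains fewer than $n^2$ weights. For large $n$, therefore, estimation is possible when only a fraction of order $n^{-1/2}$ of the support can have appeared in the data. A constant factor above the threshold, the type shares are estimated with error of order $(mn)^{-1/2}$, as they would be if types were observed. A constant factor below it, one type cannot be reliably distinguished from two.

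On network size, Allman, Matias and Rhodes (2011) gave earlier sufficient conditions. For unweighted models with $r$ types, Grzesik, Král' and Pikhurko (2023) showed that $4r^2-r$ nodes always suffice and that $r-1$ need not. Their example is a union of cliques. With distinct clique sizes it satisfies the rank condition for $q=r-1$, which yields the necessary condition $n>q$. Our examples build on the parity gadgets of Cai, Fürer and Immerman (1992), whose subgraph moments were studied by Roberson (2022). The difficulty here is to conceal a parity while short paths separate all types and longer paths span all functions of the type.

On sample size, Huang, Kakade, Kong and Valiant (2018) showed that order $\kappa$ independent pairs are necessary and sufficient to learn a class of low-rank distributions on pairs of symbols. This is the analogue of our result for bounded $n$. Xu, Jog and Loh (2020) cluster a large weighted network with unknown weight densities, under regularity conditions that we do not impose.

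The closest precedent for the exponent $5/2$ is in distribution testing. Testing independence on a $\kappa\times M$ table with $\kappa\ge M$ takes order $\kappa^{2/3}M^{1/3}$ observations (Levi, Ron and Rubinfeld 2011, Diakonikolas and Kane 2016). Substituting $M=mn$ and $mn^2$ observations gives our threshold. We show that the same threshold governs estimation in networks, including when the types are revealed only along longer paths. Our lower bound borrows the device of hiding informative rare values among uninformative common ones (Batu, Fortnow, Rubinfeld, Smith and White 2013).

Section 2 sets up the model. Section 3 deals with the number of nodes and Section 4 with the number of networks. The Appendix proves the estimation result.

## 2 Stochastic block model

Nodes $1,\dots,n$ have independent latent types $Z_i\in\{1,\dots,r\}$, with $p_z:=\mathbb P(Z_i=z)>0$. Each unordered pair carries a weight $X_{ij}$ in a finite set $\mathcal X$. Given the types, the weights are independent, with
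$$\mathbb P(X_{ij}=x\mid Z_i=a,Z_j=b)=f_{ab}(x)=f_{ba}(x).$$
Models that differ only by a relabelling of types are treated as equal.

Write $g_z(x_1,\dots,x_j)$ for the probability of the weights $x_1,\dots,x_j$ along a path of $j$ edges that starts at a node of type $z$. Let $V_j$ be the span of the functions $z\mapsto g_z(x_1,\dots,x_j)$, and let $V_0$ be the constants. Summing over the last weight shows that $V_j\subseteq V_{j+1}$.

A *kernel* is a symmetric $r\times r$ matrix $K$. It acts on functions of the type by $(Kv)(a):=\sum_b K_{ab}p_bv(b)$. If $K$ is a linear combination of the matrices $f(x)=(f_{ab}(x))$, then
$$KV_j\subseteq V_{j+1}.\tag{1}$$

## 3 Identification

Fix integers $q\ge s\ge1$. The conditions of Jochmans (2024) are the following.

**Assumption 1.** *(a) The distributions $g_1,\dots,g_r$ for paths of length $q$ are linearly independent. (b) Those for paths of length $s$ are distinct.*

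Equivalently, $V_q$ contains every function of the type, and $V_s$ separates the types.

**Proposition 1.** *Let $q\ge s\ge 1$.*

*(i) Two models on a common finite support satisfy Assumption 1(a), have different numbers of types, and have the same distribution on $2q$ nodes.*

*(ii) Two different models on a common finite support satisfy Assumption 1(a)–(b), have the same number of types, and have the same distribution on $2q+s$ nodes.*

By Propositions 1 and 2 of Jochmans (2024), $2q+1$ nodes identify $r$ under (a), and $2q+s+1$ nodes identify the model under (a)–(b). Both numbers are therefore exact.

**Cells and arms.** We divide the types into *cells*, all with the same probability $\pi$. One cell is the *centre*. Every other cell is a cube $\{-1,1\}^j$ with the uniform conditional distribution, and is a single point if $j=0$. Functions on a cell are extended by zero. On a cube, let $\chi_S$ be the product of the coordinates in $S$.

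An *arm of length* $\ell\ge1$ is defined recursively. Its *head* is a cell $\{-1,1\}^{\ell-1}$, on which $t$ denotes the product of all coordinates. For each nonempty $S\subseteq\{1,\dots,\ell-1\}$, a separate arm of length $|S|$ is attached to the function $\chi_S$ on the head. To *attach* an arm to a function $h$ on another cell, where $|h|\le1$, is to introduce the kernel
$$K_{ab}=t(a)h(b)+h(a)t(b),\tag{2}$$
with $t$ taken from the head of the arm being attached.

Our models consist of a centre with several arms attached. In addition to the kernels (2), each cell has a kernel equal to one when both types lie in that cell and zero otherwise. List all kernels as $K^1,\dots,K^k$ and put
$$f_{ab}(x)=\frac{1+K^x_{ab}}{2k}\quad(1\le x\le k),\qquad f_{ab}(0)=1-\sum_{x=1}^kf_{ab}(x).$$
These are probability distributions, and (1) applies to each $K^x$.

**Lemma 1.** *Every cell indicator lies in $V_1$. If an arm of length $\ell$ is attached to $h$, then $h\in V_\ell$.*

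*Proof.* The kernel of a cell maps the constant function to $\pi$ times the indicator of that cell. If $\ell=1$, then $t$ is a cell indicator and (2) gives $K1=\pi h+\mathbb E(h(Z))\,t$. If $\ell\ge2$, an arm of length $\ell-1$ is attached to $t$. So $t\in V_{\ell-1}$ by induction, and $Kt=\pi h$. □

Suppose all arms have length at most $q$. Then $V_q$ contains every function supported outside the centre. The coordinates of every cell outside the centre lie in $V_1$. It thus suffices to check Assumption 1 within the centre.

Now expand the probability of any weighted graph on $n$ nodes. It is a linear combination of expectations of products of kernels, with at most one kernel on each pair of nodes. Condition on the cell of each node, and call the resulting conditional expectation a *term*. The coefficients of the terms depend only on the layout of the arms.

In a nonzero term, each occurrence of a kernel (2) joins a node in the head to a node in the cell of $h$. We call such an occurrence a *link*. It gives a factor $t$ to the first node and a factor $h$ to the second. The term factorizes over nodes, and each node outside the centre contributes zero or one. Call an arm *odd* if its attachment kernel occurs an odd number of times.

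**Lemma 2.** *In a nonzero term, an odd arm of length $\ell$, together with its sub-arms, contains at least $\ell$ nodes.*

*Proof.* The head contains a node. At each node in the head, the product of the factors must be identically one, as it would otherwise have mean zero. Multiplying over these nodes gives $t\prod_S\chi_S=1$, where $S$ runs over the odd arms attached to the head. These sets therefore cover $\{1,\dots,\ell-1\}$. Their arms are disjoint and, by induction, contain at least $\sum_S|S|\ge\ell-1$ nodes. □

Hence a nonzero term in which some arm at the centre is odd satisfies
$$n\ \ge\ 1+\text{total length of the odd arms at the centre}.\tag{3}$$

**Proof of Proposition 1(i).** Let $d=4q^2+1$. In the two models, indexed by $+$ and $-$, give the centre the conditional distribution
$$\nu^\pm=\tfrac12\,\mathrm{Uniform}\Big\{c\in\{-1,1\}^d:\prod_ic_i=\pm1\Big\}+\tfrac12\,\delta_{(1,\dots,1)}.$$
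The centre has $2^{d-1}$ types in the first model and $2^{d-1}+1$ in the second. Put $w(c)=\sum_i(1-c_i)/(2d)$. For every $S$ with $|S|<d/2$, including the empty set, attach an arm of length $q$ to $\chi_Sw$.

Since $d$ is odd, these $\chi_S$ form a basis for the functions on either parity class. The function $w$ vanishes only at $(1,\dots,1)$. The attached functions and the indicator of the centre therefore span all functions on the centre. By Lemma 1, both models satisfy Assumption 1(a).

Take a term on $2q$ nodes. It has fewer than $2q^2<d/2$ links. A centre node with $j\ge1$ links contributes
$$\int\chi_Tw^j\,d\nu^\pm=\tfrac12\big(\widehat{w^j}(T)\pm\widehat{w^j}(T^c)\big).$$
Here $T$ is the symmetric difference of the sets indexing its links, and $\widehat{w^j}(T)$ is the mean of $\chi_Tw^j$ on the full cube. That mean vanishes when $|T|>j$. A nonzero contribution thus has either $|T|\le j$, and is the same in both models, or $|T^c|\le j$, and changes sign.

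If the term differs between the models, an odd number of nodes are of the second kind. The symmetric difference of all their sets $T$, taken over every centre node, then has more than $d/2$ elements. It equals the symmetric difference of the sets indexing the odd arms at the centre. So at least two of these arms are odd, and (3) gives $n\ge2q+1$, a contradiction. □

**Proof of Proposition 1(ii).** Let $d=\lceil q/s\rceil+1$ and $I=\{1,\dots,d\}$. Take the uniform cube $\{-1,1\}^d$ as centre. For every nonempty $S\subseteq I$, attach an arm to $h_S=\chi_S$. Its length is $s$ if $|S|=1$ and $q$ otherwise. The second model is identical except that $h_I=-\chi_I$. By Lemma 1, both satisfy Assumption 1.

In a nonzero term, the sets indexing the odd arms at the centre have empty symmetric difference. The term differs between the models only if $I$ is among these sets. If all the others are singletons, all $d$ singletons occur, and the total length is $q+ds\ge2q+s$. Otherwise a second non-singleton occurs, and so does a third set, because two distinct sets cannot cancel. The total length is again at least $2q+s$. By (3), the distributions on $2q+s$ nodes coincide.

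It remains to see that the models differ. Follow arm $S$ through its longest sub-arm at each step, until a single-point cell is reached. Applying the attachment kernels of this chain to the constant function, starting at the far end, gives $\pi^\ell h_S$, where $\ell$ is the length of the arm. Hence
$$\mathbb E\Big(h_I(Z)\prod_{i=1}^dh_{\{i\}}(Z)\Big)$$
is determined by the model up to relabelling. It equals $\pi$ in the first model and $-\pi$ in the second. □

The supports in these examples grow with $q$. We make no claim of sharpness for a fixed support, such as binary weights.

For three nodes, failure of identification is the rule. Take any model with $r\ge2$ and all $f_{ab}(x)>0$. Let $D=\operatorname{diag}(p)$ and $W(x)=D^{1/2}f(x)D^{1/2}$. The distribution of a triangle is $\operatorname{tr}(W(x_1)W(x_2)W(x_3))$. Given shares $p'$ near $p$, let $D'=\operatorname{diag}(p')$ and choose a rotation $O$ near the identity with $O\sqrt p=\sqrt{p'}$. The matrices
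$$f'(x)=D'^{-1/2}OW(x)O^\top D'^{-1/2}$$
are symmetric, have positive entries, and sum to the matrix of ones. They give the same triangle distribution. Thus every nearby vector of shares is compatible with the data.

## 4 Estimation

We now observe $m$ independent networks of size $n$, and write $\kappa=|\mathcal X|$. A uniform guarantee requires a margin in the rank condition. We measure it in the $\ell_1$ norm, so that no smoothness or ordering of the weights is involved.

**Assumption 2.** *For paths of length $q$ and every $c\in\mathbb R^r$,*
$$\Big\|\sum_zc_zp_zg_z\Big\|_1\ge\sigma\max_z|c_z|.$$

Every model satisfying Assumption 1(a) satisfies Assumption 2 for some $\sigma>0$. The assumption implies $p_z\ge\sigma$, and hence $r\le R:=\lfloor1/\sigma\rfloor$. If it holds for $q=1$, it holds for all $q$ with the same $\sigma$.

For a given $\varphi:\mathcal X\to[-1,1]$, let $\varphi_{ab}=\sum_x\varphi(x)f_{ab}(x)$. Call an estimate *$\varepsilon$-accurate* if $\hat r=r$ and, after a common relabelling, all $\hat p_z$ and $\hat\varphi_{ab}$ are within $\varepsilon$ of their targets. Let $m^*$ be the least $m\ge1$ such that, for each $\varphi$, some estimator is $\varepsilon$-accurate with probability at least $3/4$ under every model satisfying Assumption 2. The estimator may use $q$ and $\sigma$.

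**Proposition 2.** *Fix $q\ge1$ and $0<\sigma\le1/40$. There is a constant $C$, depending only on $q$ and $\sigma$, such that for all $n\ge3q+1$, $\kappa\ge2$ and $0<\varepsilon\le1/12$,*
$$\max\Big\{\frac{\kappa}{21\,n^{5/2}},\ \frac1{96\,n\varepsilon^2}\Big\}\ \le\ m^*\ \le\ \Big\lceil C\Big(\frac{\kappa}{n^{5/2}}+\frac1{n\varepsilon^2}\Big)\Big\rceil .$$
*The lower bound holds even if it is known that $r=2$ and that Assumption 2 holds with $q=1$, and only the shares are to be estimated.*

The exponent can be understood as follows. The sample contains $N=m\binom n2$ weights. If the types were known, we could score each weight value by the types of the pairs on which it was seen. This score would retain a fraction of order $N/(N+\kappa)$ of the signal. A node in a fresh sample averages the score over $n-1$ weights, with noise of order $n^{-1/2}$. Signal exceeds noise when $\kappa$ is small relative to $N\sqrt n$.

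The types are unknown, but there are only $R^{mn}$ assignments. Under the same condition, a second sample can screen all the resulting scores at once. We then apply Jochmans's moment restrictions to the selected score. The search takes exponential time, so the upper bound concerns information and not computation.

**Corollary 1.** *Let the weights have unrestricted densities on $[0,1]$. For no $m\ge 1$ and $n\ge4$ can the shares be estimated to within $1/12$, with probability $3/4$, uniformly over two-type models satisfying Assumption 2 with $q=1$ and $\sigma=1/40$.*

This is compatible with the pointwise limit theory of Jochmans (2024). It shows that a margin in the rank condition alone cannot make that theory uniform.

## Appendix

### Proof of the lower bound in Proposition 2

*The priors.* Let $L=\lfloor(\kappa-1)/2\rfloor$ and suppose that $mn^{5/2}\le L/10$. Then $\tau:=N/L\le1/40$. We use the weight $0$ and weights $(j,y)$ with $1\le j\le L$ and $y=\pm1$.

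Independently for each $j$, declare $j$ *common* with probability $\tau$ and *rare* otherwise. For common $j$, set $\lambda_j=1/N$ and $\xi_j=0$. For rare $j$, set $\lambda_j=1/L$ and let $\xi_j$ be a fair sign. With $\Lambda=\sum_j\lambda_j$, define
$$f_{ab}(0)=e^{-\Lambda},\qquad f_{ab}(j,y)=(1-e^{-\Lambda})\frac{\lambda_j}{2\Lambda}\Big(1+y\,\xi_j\frac{u_a+u_b}2\Big).$$
The first prior has $p=(1/2,1/2)$ and $u=(1,-1)$. The second has $p=(1/4,3/4)$ and $u=(1,-1/3)$. In both, $\sum_ap_au_a=0$.

*The margin.* By Chebyshev's inequality, at most $4N$ indices are common with probability at least $1-1/(9N)\ge53/54$. On this event $\Lambda\le5$, and the probability $\omega$ of a weight with a rare index satisfies
$$\omega\ge(1-4\tau)(1-e^{-5})/5\ge1/6.$$
The function $(j,y)\mapsto y\xi_j$, set to zero at $0$, has mean $\omega u_a/2$ under $g_a$. For $b_a=c_ap_a$, it follows that
$$\|b_1g_1+b_2g_2\|_1\ge\max\big\{|b_1+b_2|,\ |b_1u_1+b_2u_2|/12\big\}.$$
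Since $u_1-u_2\ge4/3$ and $p_a\ge1/4$, each $|c_a|$ is at most 39 times this norm. So Assumption 2 holds with $q=1$.

*A more informative experiment.* For each $j$, generate a Poisson number of marks with mean $N\lambda_j$. Place each mark independently on a uniformly chosen pair $e$. Give it a sign $y$ with mean $\xi_jw_e$, where $w_e$ is the average of the $u$-values of the two endpoints.

Given the parameters and types, the numbers of marks $(j,y)$ on the pairs $e$ are independent Poisson variables with means $\lambda_j(1+y\xi_jw_e)/2$. Report one uniformly chosen mark from each pair, or $0$ if it has none. This reproduces the network data, so it suffices to bound the information in the marks.

Let $\mathbb P_0$ be their distribution when all signs are fair. Given the types, the records of the $L$ indices are independent and identically distributed. Let $\pi_t$ be the conditional probability that an index with $t$ marks is rare. A record $(e_1,y_1),\dots,(e_t,y_t)$ has likelihood ratio
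$$1+\pi_t\sum_{S}\prod_{i\in S}y_iw_{e_i},$$
where $S$ ranges over the nonempty subsets of $\{1,\dots,t\}$ of even size. Moreover,
$$\mathbb P(t\text{ marks})\,\pi_t^2\le\frac{(\tau^t/t!)^2}{\tau e^{-1}/t!}=\frac{e\,\tau^{2t-1}}{t!}.$$

Take two independent type assignments, with pair values $w$ and $w'$, and put $\theta=N^{-1}\sum_ew_ew'_e$. The $\mathbb P_0$-expectation of the product of their likelihood ratios for one record is at most
$$1+\theta^2\sum_{t\ge2}\frac{e\,\tau^{2t-1}2^{t-1}}{t!}\le1+6\tau^3\theta^2 .$$
The chi-square divergence of either mixture from $\mathbb P_0$ therefore satisfies $1+\chi^2\le\mathbb E\exp(6L\tau^3\theta^2)$.

Given $w'$, the variable $\theta$ is a linear combination of $mn$ independent centred variables in $[-1,1]$, with coefficients at most $1/(mn)$ in absolute value. It is thus sub-Gaussian with variance proxy $1/(mn)$. Consequently
$$1+\chi^2\le\Big(1-\frac{12N^3}{L^2mn}\Big)^{-1/2}\le\Big(1-\frac{3m^2n^5}{2L^2}\Big)^{-1/2}<1.01 .$$
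Each mixture is within $0.05$ of $\mathbb P_0$ in total variation, so they are within $0.1$ of each other. The network data under $\mathbb P_0$ come from a mixture of one-type models, which proves the claim about testing in the introduction.

An estimator with the required accuracy would succeed with probability above $0.7$ under each mixture. The two success events are disjoint, a contradiction. Hence $m^*n^{5/2}>L/10$. Since $\kappa\le2L+2$, this gives $\kappa\le21m^*n^{5/2}$.

*The parametric term.* Take weights $\pm1$ with conditional mean $(u_a+u_b)/2$, where $u=(1,-1)$. Testing against the functions $1$ and $x$ verifies Assumption 2 with $q=1$ and $\sigma=1/8$ whenever $p_1\in[1/4,1/2]$. Compare $p_1=1/4$ with $p_1=1/4+3\varepsilon$. Even with observed types, the Kullback–Leibler divergence is at most $48mn\varepsilon^2$. Accuracy requires total variation at least $1/2$, so Pinsker's inequality gives $mn\varepsilon^2\ge1/96$. □

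### Proof of the upper bound in Proposition 2

Constants $C$ and stochastic orders depend only on $(q,\sigma)$ unless indicated, and are uniform over models. At the cost of a constant factor, we may assume three independent samples, each of $m$ networks of size $n\ge 3q+1$. Indeed, if there are at least three networks, we divide them into three groups. Otherwise the hypothesis makes $n$ large, and we divide the nodes.

A *score* is a map $\Psi:\mathcal X\to\mathbb R^d$. Write $H^\Psi_{ab}=\sum_xf_{ab}(x)\Psi(x)$, and let $|\cdot|$ be the maximum norm. Append the constant one to $\Psi$ and take the tensor product of its values along a path of length $q$. Let $G_z^\Psi$ be the mean of this product given starting type $z$. One coordinate of $G^\Psi_z$ equals one. Two paths that share only their starting node have cross moment
$$A^\Psi=\sum_zp_zG_z^\Psi(G_z^\Psi)^\top .$$
This matrix has rank at most $r$. Write $\lambda_r$ for its $r$th largest eigenvalue.

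*Step 1: a good partition exists.* We show that there are $d$ and $\gamma>0$, depending only on $(q,\sigma)$, such that the indicator vector $\Phi$ of some partition of $\mathcal X$ into $d$ possibly empty sets satisfies $\lambda_r(A^\Phi)\ge4\gamma$.

Let $F=\sum_{a,b}f_{ab}$ and $\delta=\sigma/(2qR^2)$. Group the values with $F(x)>0$ by rounding all ratios $f_{ab}(x)/F(x)$ down to multiples of $\delta$, and place the others arbitrarily. Within each group, redistribute the mass of $f_{ab}$ in proportion to $F$. This changes $f_{ab}$ by at most $R^2\delta$ in $\ell_1$, and each path distribution by at most $qR^2\delta=\sigma/2$.

The modified model satisfies Assumption 2 with margin $\sigma/2$. Its within-group distributions do not depend on types, so the same inequality holds for the path distributions of the group labels. These are coordinates of the $G_z^\Phi$. As the dimensions are bounded and $p_z\ge\sigma$, the claim follows.

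We will use the first two samples to find, with probability at least $7/8$, a score satisfying
$$|\Psi|\le\sqrt n,\qquad|H^\Psi|\le2,\qquad\lambda_r(A^\Psi)\ge\gamma.\tag{A.1}$$
It is enough to produce a list of scores with three properties:

- every member obeys the first two inequalities in (A.1);
- every member comes with a symmetric estimate $\hat A^\Psi$ within $\gamma$ of $A^\Psi$ in operator norm;
- some member has $\lambda_r(A^\Psi)\ge3\gamma$.

We then select a member that maximizes the number of eigenvalues of $\hat A^\Psi$ that are at least $2\gamma$. By Weyl's inequality, the maximum is $r$ and every maximizer satisfies (A.1).

If $n$ is below any fixed constant $n_0$, list all $d^\kappa$ partition indicators. Estimate $A^\Psi$ by a symmetrized average across networks. Hoeffding's inequality and a union bound give the required accuracy once $m\ge C\kappa$. For $n\le n_0$, this follows from the hypothesis.

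For the remaining case, put
$$\rho=\frac N{N+\kappa},\qquad\zeta=\frac1{\rho\sqrt n}\le\frac1{\sqrt n}+\frac{4\kappa}{mn^{5/2}}.$$
We first fix a small $\eta=\eta(q,\sigma)$. We then make $\zeta$ as small as needed by enlarging $n_0$ and the constant in the proposition.

Index unordered pairs of types by $\alpha$, and let $N_\alpha$ count the node pairs of type $\alpha$ in a sample. The variance of $N_\alpha/N$ is $O(1/(mn))$. We may therefore work on the event that $N_\alpha\ge\sigma^2N/2$ for all $\alpha$ in each of the first two samples.

*Step 2: a short list contains a good score.* Let $B=1/(\sigma^2\eta)$. Take any assignment $z$ of labels in $\{1,\dots,R\}$ to the nodes of the first sample. Take any symmetric array of vectors $\Gamma_{ab}\in[-B,B]^d$ whose coordinates are multiples of $1/n$. Define
$$\Psi(x)=\rho^{-1}\times\big(\text{average of }\Gamma_{z_iz_j}\text{ over first-sample pairs with }X_{ij}=x\big),$$
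with $\Psi(x)=0$ if there is no such pair. The resulting list has at most $\exp(C_\eta mn)$ members, each with $|\Psi|\le B\zeta\sqrt n$. We claim that, with probability tending to one as $\zeta\to0$, some member satisfies
$$|H^\Psi-H^\Phi|\le\eta.\tag{A.2}$$

Condition on the types and let $z$ be the true assignment. Let $N(x)$ count the pairs with weight $x$, and let $N_\alpha(x)$ count those among them of type $\alpha$. Then $H^\Psi=\rho^{-1}M\Gamma$, where
$$M_{\alpha\beta}=\sum_xf_\alpha(x)\frac{N_\beta(x)}{N(x)},\qquad 0/0:=0.$$
Put $\bar f=\sum_\alpha N_\alpha f_\alpha/N$, so that $f_\alpha\le2\bar f/\sigma^2$. Values with $\bar f(x)=0$ can be ignored. Let $v(x)=\mathbb E[1/(1+N(x))]$. Jensen's inequality and the identity $1/(1+k)=\int_0^1(1-t)^kdt$ give
$$\frac1{1+N\bar f(x)}\le v(x)\le\frac1{N\bar f(x)}.\tag{A.3}$$

Let $N^-(x)$ be the count after one fixed pair of type $\beta$ is removed. Then
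$$\mathbb E\frac{N_\beta(x)}{N(x)}=N_\beta f_\beta(x)\,\mathbb E\frac1{1+N^-(x)}.$$
Since $\mathbb E(1-t)^{N^-(x)}\le e^{1-tN\bar f(x)}$,
$$0\le\mathbb E\frac1{1+N^-(x)}-v(x)=f_\beta(x)\int_0^1t\,\mathbb E(1-t)^{N^-(x)}dt\le\frac{e\,f_\beta(x)}{(N\bar f(x))^2}.$$
Summing over $x$ yields
$$\mathbb EM_{\alpha\beta}=\rho J_{\alpha\beta}\frac{N_\beta}N+O(1/N),\qquad J_{\alpha\beta}:=\frac N\rho\sum_xv(x)f_\alpha(x)f_\beta(x).$$
Deleting a pair of weight $x$ changes $M_{\alpha\beta}$ by at most $f_\alpha(x)/N(x)$. The Efron–Stein inequality and (A.3) thus give
$$\operatorname{var}(M_{\alpha\beta})\le2\sum_xf_\alpha(x)^2v(x)\le C/N.$$

Fix a coordinate of $\Phi$, and let $h=(h_\alpha)$ collect its conditional means. For every vector $b$, (A.3) and the Cauchy–Schwarz inequality imply
$$b^\top Jb\ge\Big\|\sum_\alpha b_\alpha f_\alpha\Big\|_1^2\ge(b^\top h)^2,$$
because $\sum_x(1+N\bar f(x))\le\kappa+N=N/\rho$. Set $y=(J+\eta^2I)^{-1}h$. Then
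$$y^\top Jy+\eta^2\|y\|_2^2=y^\top h\le(y^\top Jy)^{1/2}.$$
It follows that $\|y\|_2\le1/(2\eta)$ and $\|Jy-h\|_2=\eta^2\|y\|_2\le\eta/2$.

For this coordinate, take $\Gamma_\alpha=y_\alpha N/N_\alpha$, rounded towards zero to a multiple of $1/n$. It lies in $[-B,B]$. Doing so for each coordinate, and using that the rows of $M$ sum to at most one, we obtain
$$|H^\Psi-H^\Phi|\le\eta/2+\rho^{-1}\big(B\,O_p(N^{-1/2})+1/n\big)=\eta/2+B\zeta\,O_p(n^{-1/2}).$$
This proves (A.2). For small $\eta$, this member also has $\lambda_r(A^\Psi)\ge3\gamma$.

*Step 3: screening the list.* We use the cut norm of Frieze and Kannan (1999), averaged over networks. For a symmetric array $Y$ of vectors indexed by the pairs of the second sample, let
$$\|Y\|_\square=\frac1{mn^2}\sum_{k=1}^m\ \max_{S,T\subseteq\{1,\dots,n\}}\Big|\sum_{i\in S,\,j\in T,\,i\ne j}Y_{ij;k}\Big|.$$
Write $\Psi(X)$ for the array of scored weights and $H^\Psi(Z)$ for its mean given the types.

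Condition on the first sample and on the types in the second. Fix a listed score and, in each network, fix $S$, $T$, a coordinate and a sign. By Hoeffding's inequality, the corresponding sum of entries of $\Psi(X)-H^\Psi(Z)$ exceeds $\eta mn^2$ with probability at most
$$\exp\Big(-\frac{\eta^2mn}{4B^2\zeta^2}\Big).$$
There are at most $(2d\,4^n)^m\exp(C_\eta mn)$ choices. So, with probability tending to one as $\zeta\to0$,
$$\|\Psi(X)-H^\Psi(Z)\|_\square\le\eta\quad\text{for every listed }\Psi.$$

Retain $\Psi$ if some symmetric array $Y$ with $|Y|\le1$ has $\|\Psi(X)-Y\|_\square\le2\eta$, and fix such a $Y$. The score in (A.2) is retained, since $H^\Phi(Z)$ is such an array. Every retained score has $\|H^\Psi(Z)-Y\|_\square\le3\eta$. Taking $S$ and $T$ to be the nodes of types $a$ and $b$ gives
$$|H_{ab}^\Psi|\le1+24\eta/\sigma^2\le2.$$

Define $\hat A^\Psi$ by averaging the product that defines $A^\Psi$ over networks and ordered tuples of distinct nodes, with $Y$ in place of $\Psi(X)$. Now replace $Y$ by $H^\Psi(Z)$ one edge at a time. With all other nodes fixed, each change is a sum of terms $(Y-H^\Psi(Z))_{ij}a_ib_j$ with bounded $a_i$ and $b_j$. After averaging, it is at most a constant times the cut norm. The total change is thus at most $C\eta$.

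After these replacements, the estimate is a linear combination, with bounded coefficients, of the empirical frequencies of type tuples. It is within $O_p((mn)^{-1/2})$ of $A^\Psi$, simultaneously for all retained scores. For small $\eta$ and then small $\zeta$, the retained list has the three required properties. This establishes (A.1).

*Step 4: estimating the moments.* Fix the selected score, and let $G$ have columns $G_z=G_z^\Psi$. As in Jochmans (2024), three paths from one node, and two paths joined by an edge scored with $\varphi$, have the moments
$$\mathcal T=\sum_zp_zG_z^{\otimes3},\qquad A_\varphi=GD(\varphi_{ab})DG^\top,\qquad D=\operatorname{diag}(p).$$
Both patterns are trees on at most $3q+1$ nodes. Estimate their moments by U-statistics in the third sample.

Two placements of a tree that share $k\ge1$ nodes share at most $k-1$ edges. Conditioning on types and using (A.1), their covariance is at most $Cn^{k-1}$ in absolute value. Such pairs make up a fraction at most $Cn^{-k}$ of all pairs of placements. Disjoint placements are independent. Every entry of the estimates therefore has variance $O(1/(mn))$.

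*Step 5: inverting the moments.* For each $r\le R$, consider the compact set of $(p,G,(\varphi_{ab}))$ such that $p$ is a probability vector with $p_z\ge\sigma$, the constant coordinate of each $G_z$ is one, and
$$|G|\le2^q,\qquad\lambda_r(GDG^\top)\ge\gamma,\qquad|\varphi_{ab}|\le1.$$
Choose a point in the union of these sets whose moments are nearest to the estimates. Its moments are within $O_p((mn)^{-1/2})$ of the truth.

The matrix $GDG^\top$ is a slice of $\mathcal T$. Points with different $r$ therefore have moments a fixed distance apart. For given $r$, a sum of cubes of linearly independent vectors has a unique $r$-term decomposition, up to order and scale (Kruskal 1977). The constant coordinate fixes the scale. So $\mathcal T$ determines $(p,G)$ up to relabelling, and $A_\varphi$ then determines $(\varphi_{ab})$.

The derivative of the moment map is also injective. Choose vectors $a_z$ with $a_z^\top G_{z'}=\mathbf 1\{z=z'\}$. Contracting the equation $\dot{\mathcal T}=0$ twice with $a_z$ gives
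$$p_z\dot G_z+(\dot p_z+2p_za_z^\top\dot G_z)G_z=0.$$
The constant coordinate shows that the bracket vanishes. Hence $\dot G_z=0$, and then $\dot p_z=0$. Finally, $\dot A_\varphi=0$ forces $\dot\varphi_{ab}=0$.

These two facts make the inverse Lipschitz, up to relabelling. Otherwise there would be pairs of points whose moment distance, divided by their parameter distance, tends to zero. By compactness and uniqueness, a subsequence of these pairs would converge to a common point after relabelling. Their normalized differences would then accumulate at a nonzero vector in the kernel of the derivative.

Thus, for $mn$ large enough, with overall probability at least $3/4$ we have $\hat r=r$ and all errors at most $C(mn)^{-1/2}$. The hypothesis makes this at most $\varepsilon$. □

### Proof of Corollary 1

Choose $\kappa>21mn^{5/2}$ and divide $[0,1]$ into $\kappa$ intervals. Replace each discrete weight by an independent uniform draw from its own interval. This preserves both the norms in Assumption 2 and the information in the data. The lower bound in Proposition 2 applies. □
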